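\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Learning from Unreliable Directional Corrections\\ at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many directional corrections a robot needs to localize an objective function when the corrections can be wrong. Jin, Murphey, Lu, and Mou gave a bound of $O(r^2\log(R/\epsilon))$ corrections for confining $r$ unknown weights, initially in a box of radius $R$, to a set of volume $(2\epsilon)^r$. Their method requires every cut to be valid. We allow each correction to be reversed with probability up to $\eta<1/2$, and we let the human choose the directions arbitrarily and adaptively. The proposed method solves one convex program per correction, retains the true weights with probability $1-\delta$, and reaches the same volume after $O\big(r\log(R/(\epsilon\delta))/(1-2\eta)^2\big)$ corrections. A refinement for small $\eta$ and matching lower bounds determine the optimal number of corrections up to an absolute constant, jointly in all parameters, for $\epsilon\le R/(5r)$ and $\delta\le1/8$. A center-of-gravity variant is asymptotically within a factor $e$ of the Shannon limit in every dimension and at every noise level.
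\end{abstract}

\section{Introduction}

A person who cannot demonstrate a good robot motion can often still say which way the current motion should change. Jin, Murphey, Lu, and Mou \cite{jin} showed that such a directional correction defines a half space containing the unknown weights of a cost function. They intersect these half spaces and take the center of the maximum volume inscribed ellipsoid as the next guess. Their main theorem states that the search space has volume at most $(2\epsilon)^r$ after
\begin{equation}\label{eq:old}
\frac{r\log(R/\epsilon)}{-\log(1-1/r)}\approx r^2\log(R/\epsilon)
\end{equation}
corrections. Two difficulties arise when the human makes mistakes.

First, one reversed correction removes the true weights permanently. Noise is handled in \cite{jin} by cutting with the \emph{exact expectation} of the correction, which finitely many observations do not provide.

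Second, the robot cannot repeat a question and take a majority vote. It can replay a motion, but the human may correct a different joint at a different time on each replay. If the resulting normals are linearly independent, every pattern of signs is consistent with some weight vector.

This paper shows that a constant rate of reversals costs only a constant factor, independent of the dimension. The robot treats each correction as a convex penalty and never decides whether that correction was right.

\subsection{Related Work}

\subsubsection{Cutting Planes with Valid Cuts}
Without errors, the order $r\log(R/\epsilon)$ is classical. It is attained by the center of gravity \cite{grunbaum,newman} and by inscribed ellipsoids \cite{tke}; see \cite{jlsw} for fast methods. The sharp contraction factor of the inscribed ellipsoid was found recently \cite{zzl,zhou}. We therefore claim no novelty for removing a factor $r$ from \eqref{eq:old} in the error-free case.\footnote{The factor $1-1/r$ behind \eqref{eq:old} is attributed to \cite{tke}, whose theorem concerns the volume of the ellipsoid. For the search space itself it fails at $r=2$, since a central cut of a triangle can keep $5/9$ of the area. We do not use it.} These guarantees all require valid cuts.

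\subsubsection{Searching with Unreliable Answers}
In one dimension, probabilistic bisection tolerates every $\eta<1/2$ \cite{horstein,bz}. It multiplies a density by a step function after each answer. In higher dimensions this destroys log-concavity, and the centerpoint theorem guarantees only a $1/(r+1)$ share of the mass on each side of a cut. Bounds obtained in this way deteriorate with the dimension \cite{ek}. In robot learning, \cite{xie} votes within batches that contain a bounded number of false labels. Robust methods for online inverse optimization \cite{cai,sakaue} bound a sum of errors, which by itself gives counts polynomial in $1/\epsilon$.

\subsubsection{Learning Half Spaces with Label Noise}
Our penalty is the leaky linear loss, which goes back to Bylander \cite{bylander}. Diakonikolas, Gouleakis, and Tzamos \cite{dgt} used it for flip probabilities that vary below a bound, known as Massart noise. The fact that its expectation at the true parameter is nonpositive comes from these works. They assume independent examples from a fixed distribution. The online result \cite{dktz} allows adversarial examples, with bounds polynomial in the inverse margin.

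To our knowledge, no earlier method is linear in $r$ and logarithmic in $1/\epsilon$ under a constant rate of reversals and adversarial directions.

\subsection{Contributions}

All logarithms are natural. Define
\[
C(\eta)=\log2+\eta\log\eta+(1-\eta)\log(1-\eta),\qquad
D(\eta)=(1-2\eta)\log\frac{1-\eta}{\eta}.
\]
These are the capacity of the binary symmetric channel and the divergence between its two output laws.

\begin{itemize}
\item[(I)] We give a deterministic method whose search spaces shrink exponentially for every sequence of corrections, and which retains the true weights at all times with probability $1-\delta$ (Theorem~\ref{thm:main}). Each iteration solves a log-determinant program of the same kind as in \cite{jin}.
\item[(II)] We prove that the method is optimal (Theorem~\ref{thm:lower}). For $0<\eta<1/2$, $\epsilon\le R/(5r)$, and $\delta\le1/8$, the necessary and sufficient number of corrections is
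\begin{equation}\label{eq:minimax}
\Theta\!\left(\frac{r\log(R/\epsilon)}{C(\eta)}+\frac{r\log(1/\delta)}{D(\eta)}\right),
\end{equation}
with absolute constants.
\item[(III)] We extend Gr\"unbaum's inequality to noisy cuts. The resulting variant has leading term at most $e\,r\log(R/\epsilon)/C(\eta)$ (Theorem~\ref{thm:gravity}).
\end{itemize}

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:outline} outlines the method. Section~\ref{sec:analysis} specifies the guesses and proves the main theorem. Section~\ref{sec:lower} proves the lower bounds. The appendices contain one deferred proof and the center-of-gravity variant.

\section{Problem Formulation}\label{sec:problem}

We use the robot model of \cite{jin}. The dynamics are $x_{t+1}=f(x_t,u_t)$ with $x_0$ given, and the differentiable cost of an input sequence $u=u_{0:T}$ is
\[
J(u,\theta)=\sum_{t=0}^{T}\ip{\theta}{\phi(x_t,u_t)}+\psi(x_{T+1}).
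\]
The true weight vector $\theta^*$ lies in a known closed box $\Omega_0\subseteq[-R,R]^r$ with nonempty interior. At iteration $k$, the robot picks $\theta_k\in\Omega_0$ and executes a local minimizer $u^k$ of $J(\cdot,\theta_k)$. The human then chooses an \emph{intended correction} $a_k^\circ$ satisfying
\begin{equation}\label{eq:valid}
\ip{-\nabla_uJ(u^k,\theta^*)}{a_k^\circ}>0 .
\end{equation}
This choice may depend on $\theta^*$, the algorithm, and the whole history. The robot receives only a \emph{report} $a_k\in\{a_k^\circ,-a_k^\circ\}$. Let $\mathcal F_k$ be the history up to and including the choice of $a_k^\circ$. We assume
\begin{equation}\label{eq:noise}
\eta_k:=\Pr(a_k=-a_k^\circ\mid\mathcal F_k)\le\eta
\end{equation}
for a known $\eta\in(0,1/2)$. If the human stops correcting, all quantities keep their last values.

The \textbf{problem of interest} is the following. Given $0<\epsilon<R$ and $0<\delta<1$, use as few reports as possible to produce a set of volume at most $(2\epsilon)^r$ that contains $\theta^*$ with probability at least $1-\delta$.

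\begin{remark}
The reversals need not be independent, and their probability may depend on the intended correction. No margin is required in \eqref{eq:valid}. The setting of the main theorem of \cite{jin} is the case $\eta_k=0$, with $a_k^\circ$ the exact expected correction.
\end{remark}

\section{Algorithm Outline and its Geometric Meaning}\label{sec:outline}

\subsection{Hyperplane for Each Report}

The following lemma restates the reduction in \cite[Lemmas 1 and 2]{jin}.

\begin{lemma}\label{lem:plane}
The function $s_k(\theta)=\ip{\nabla_uJ(u^k,\theta)}{a_k}$ has the form $\ip{h_k}{\theta}+b_k$ with $h_k\neq0$, and $s_k(\theta_k)=0$. Let $s_k^\circ$ be defined in the same way from $a_k^\circ$. Then $s_k^\circ(\theta^*)<0$, and $s_k$ equals $-s_k^\circ$ or $s_k^\circ$ according to whether the report is reversed or not.
\end{lemma}

\begin{proof}
The cost is affine in $\theta$, and $\nabla_uJ(u^k,\theta_k)=0$. The sign at $\theta^*$ is \eqref{eq:valid}, and it shows that $s_k$ is not constant.
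\end{proof}

\subsection{Outline of the Algorithm}

The robot maintains a convex \emph{score} $V_k$ on $\Omega_0$. A high score marks a weight vector as implausible.

\medskip
\noindent\textbf{Main Algorithm (Outline).} Fix $g\in(0,1-2\eta]$ and $L\ge1$, and set $V_0\equiv1$. For $k=1,2,\dots$:
\begin{itemize}
\item \textbf{Step 1.} Choose $\theta_k\in\Omega_0$ from the earlier reports.
\item \textbf{Step 2.} Execute $u^k$, receive one report, and form $s_k$.
\item \textbf{Step 3.} Choose a step size $\gamma_k>0$ that depends only on the earlier reports and the unordered pair $\{s_k,-s_k\}$. Set
\begin{equation}\label{eq:update}
V_k=V_{k-1}+\gamma_k\big(s_k+g|s_k|\big),\qquad
\Omega_k=\{\theta\in\Omega_0: V_k(\theta)\le L\}.
\end{equation}
\end{itemize}

Each $\Omega_k$ is a convex polytope. Throughout, let
\[
n=r+1,\qquad Z_k=\int_{\Omega_0}V_k(\theta)^{-n}\,d\theta .
\]
We use Ville's inequality \cite{ville}: a nonnegative supermartingale started at $1$ ever exceeds $L$ with probability at most $1/L$.

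\begin{lemma}\label{lem:cover}
Suppose that $V_k>0$ on $\Omega_0$ for every $k$ and every sequence of reports. Then
\[
\vol(\Omega_k)\le L^nZ_k
\qquad\text{and}\qquad
\Pr(\theta^*\in\Omega_k\text{ for all }k)\ge1-1/L .
\]
\end{lemma}

\begin{proof}
The first claim holds because $V_k^{-n}\ge L^{-n}$ on $\Omega_k$. For the second, note that $\gamma_k$ is $\mathcal F_k$-measurable. Suppose $s_k^\circ(\theta)\le0$. The increment in \eqref{eq:update} at $\theta$ is $(1+g)\gamma_k|s_k^\circ(\theta)|$ after a reversal and $-(1-g)\gamma_k|s_k^\circ(\theta)|$ otherwise. Hence
\begin{equation}\label{eq:drift}
\E[V_k(\theta)\mid\mathcal F_k]=V_{k-1}(\theta)-(1-2\eta_k-g)\gamma_k|s_k^\circ(\theta)|\le V_{k-1}(\theta).
\end{equation}
By Lemma~\ref{lem:plane}, this applies to $\theta^*$ at every iteration. Ville's inequality completes the proof.
\end{proof}

\subsection{Geometric Interpretation}

As in homogeneous cutting-plane methods \cite{nv}, we pass to the cone
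\[
\Gamma=\{t(\theta,1):t\ge0,\ \theta\in\Omega_0\}\subset\R^n .
\]
With $v_j=(h_j,b_j)$, the score extends to the convex, positively homogeneous function
\[
N_k(z)=z[n]+\sum_{j\le k}\gamma_j\big(\ip{v_j}{z}+g|\ip{v_j}{z}|\big),
\qquad N_k(t\theta,t)=tV_k(\theta).
\]
If $V_k>0$, integration over $t$ gives
\begin{equation}\label{eq:cone}
\int_\Gamma e^{-N_k(z)}\,dz=r!\,Z_k,\qquad \vol\{z\in\Gamma:N_k(z)\le1\}=Z_k/n .
\end{equation}

A report moves the boundary of this convex body inward on the rejected side and outward on the accepted side. By \eqref{eq:drift}, the outward moves repair, on average, the damage that reversals do at $\theta^*$. It remains to choose $\theta_k$ and $\gamma_k$ so that the body stays bounded and its volume decays, whichever sides are reported.

\section{Implementation and Convergence Analysis}\label{sec:analysis}

\subsection{Choice of the Guess and the Step Size}

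The construction commutes with affine changes of $\theta$, so we describe it for $\Omega_0=[-1,1]^r$. Then $\Gamma$ has the $2r$ inner normals $e_n\pm e_i$. For $\sigma\ge0$, define the Huber function
\begin{equation}\label{eq:huber}
H(m,\sigma)=\max_{|t|\le1}\Big\{tm+\frac{1-t^2}{2}\,\sigma\Big\}
=\begin{cases}(m^2+\sigma^2)/(2\sigma),&|m|<\sigma,\\ |m|,&|m|\ge\sigma.\end{cases}
\end{equation}
It is convex, positively homogeneous, and nondecreasing in $\sigma$. Also $H(m,\sigma)\ge\max\{|m|,\sigma/2\}$.

\begin{definition}[Penalized inscribed ellipsoid]
For $c\in\R^n$ and symmetric $B\succeq0$, let
\[
F_k(c,B)=c[n]+\sum_{j\le k}\gamma_j\Big(\ip{v_j}{c}+gH\big(\ip{v_j}{c},\|Bv_j\|\big)\Big).
\]
Call $(c,B)$ \emph{feasible} if $\|Bv\|\le\ip{v}{c}$ for each inner normal $v$ of $\Gamma$. Let $(c_k,B_k)$ solve
\begin{equation}\label{eq:program}
\max\ \big\{\log\det B-F_k(c,B):\ (c,B)\text{ feasible},\ B\succ0\big\}.
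\end{equation}
\end{definition}

Feasibility means that the ellipsoid $\{c+By:\|y\|\le1\}$ lies in $\Gamma$. Note that $F_k(z,0)=N_k(z)$. We choose
\begin{equation}\label{eq:choice}
(\theta_k,1)=\frac{c_{k-1}}{c_{k-1}[n]},\qquad
\gamma_k=\frac{g}{8\|B_{k-1}v_k\|}.
\end{equation}
Thus $\theta_k\in\Omega_0$, and $\gamma_k$ does not depend on the sign of the report.

Program \eqref{eq:program} depends only on the ellipsoid, and a linear change of coordinates shifts its objective by a constant. The \emph{coordinates of step $k$} are those in which $B_k=I$. In them, points $z$ become $B_k^{-1}z$ and normals $v$ become $B_kv$. The next lemma plays the role of John's optimality conditions.

\begin{lemma}\label{lem:cert}
Suppose $V_k>0$ on $\Omega_0$. Then \eqref{eq:program} has a solution, and $F_k(c_k,B_k)=n$. In the coordinates of step $k$, there are finitely many unit vectors $\omega_j$ and weights $w_j>0$ with
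\begin{equation}\label{eq:john}
\sum_jw_j\omega_j\omega_j^{\mathsf T}=I,\qquad t_j:=\ip{\omega_j}{c_k}\in[-1,1],
\end{equation}
such that, for every feasible $(c,B)$ and all $y_j\in[-1,1]$,
\begin{equation}\label{eq:cert}
F_k(c,B)\ge\sum_jw_j\Big[y_j\ip{\omega_j}{c}+\big(1-t_jy_j-\tfrac14y_j^2\big)\|B\omega_j\|\Big].
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:cert}.

\subsection{Exponential Convergence and Termination}

The proof below tilts the weights in \eqref{eq:john} linearly to balance the new cut, a device used for hard cuts in \cite{zhou}. It also uses Ball's form of the Brascamp--Lieb inequality \cite{ball}: if unit vectors and positive weights satisfy $\sum_jw_j\omega_j\omega_j^{\mathsf T}=I$, and $\varphi\ge0$ is integrable, then
\begin{equation}\label{eq:BL}
\int_{\R^n}\prod_j\varphi(\ip{\omega_j}{z})^{w_j}\,dz\le\Big(\int_\R\varphi\Big)^{n}.
\end{equation}

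\begin{lemma}\label{lem:contract}
Under \eqref{eq:choice}, for every sequence of reports and every $k\ge1$,
\begin{gather}
V_k>0\quad\text{and}\quad\gamma_k|s_k|\le\tfrac g8V_{k-1}\quad\text{on }\Omega_0,\label{eq:step}\\
Z_k\le4^ne^{-g^2k/30}\vol(\Omega_0).\label{eq:mass}
\end{gather}
\end{lemma}

\begin{proof}
Put $\beta=g/8$.

\emph{Positivity.} Suppose $V_{k-1}>0$, and apply Lemma~\ref{lem:cert} at step $k-1$, in the coordinates of that step. Take $(c,B)=(z,0)$ and $y_j=\operatorname{sign}\ip{\omega_j}{z}$ in \eqref{eq:cert}. This gives
\begin{equation}\label{eq:norm}
N_{k-1}(z)\ge\sum_jw_j|\ip{\omega_j}{z}|\ge\|z\|\qquad(z\in\Gamma),
\end{equation}
where the last step uses $\|z\|^2=\sum_jw_j\ip{\omega_j}{z}^2$. By \eqref{eq:choice}, $\gamma_kv_k=\beta\omega$ for a unit vector $\omega$. Hence $\gamma_k|\ip{v_k}{z}|\le\beta N_{k-1}(z)$, and $V_k\ge\frac78V_{k-1}$. This proves \eqref{eq:step} by induction. In particular, every program \eqref{eq:program} has a solution.

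\emph{Contraction of the ellipsoid.} Stay in the same coordinates. Lemma~\ref{lem:plane} gives $\ip{\omega}{c_{k-1}}=0$. Now choose
\[
y_j=-\beta\ip{\omega_j}{\omega},\qquad
q_j=t_jy_j+\tfrac14y_j^2,\qquad
G=\sum_jw_jq_j\omega_j\omega_j^{\mathsf T}.
\]
Since $q_j<1$ and $\|B\omega_j\|\ge\omega_j^{\mathsf T}B\omega_j$, \eqref{eq:john} and \eqref{eq:cert} yield
\[
F_{k-1}(c,B)\ge-\beta\ip{\omega}{c}+\tr\big(B(I-G)\big).
\]
Because $H(m,\sigma)\ge\sigma/2$, the new term of $F_k$ is at least $\beta\ip{\omega}{c}+\frac{\beta g}2\omega^{\mathsf T}B\omega$. The terms in $c$ cancel, so every feasible pair satisfies
\begin{equation}\label{eq:X}
F_k(c,B)\ge\tr\big(B(I+X)\big),\qquad X=\tfrac{\beta g}{2}\omega\omega^{\mathsf T}-G .
\end{equation}

By \eqref{eq:john}, $\sum_jw_jy_j^2=\beta^2$ and $\sum_jw_jt_jy_j=-\beta\ip{c_{k-1}}{\omega}=0$. Thus $\tr G=\beta^2/4$ and $\tr X=15g^2/256$. Using $q_iq_j\le(q_i^2+q_j^2)/2$ and \eqref{eq:john}, we also have
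\[
\|G\|_F^2=\sum_{i,j}w_iw_jq_iq_j\ip{\omega_i}{\omega_j}^2\le\sum_jw_jq_j^2\le(1+\beta/4)^2\beta^2 .
\]
Therefore $\|X\|_F\le(\frac12+\frac{33}{32})\beta=49g/256<1/5$. Since $\log(1+x)\ge x-\frac58x^2$ for $|x|\le1/5$,
\[
\log\det(I+X)\ge\Big[\frac{15}{256}-\frac58\Big(\frac{49}{256}\Big)^2\Big]g^2\ge\frac{g^2}{30}.
\]
At the new optimum, the left side of \eqref{eq:X} equals $n$. The arithmetic--geometric mean inequality then gives $\det B\cdot\det(I+X)\le1$. In the original coordinates, this reads
\begin{equation}\label{eq:det}
\det B_k\le e^{-g^2/30}\det B_{k-1}.
\end{equation}

\emph{From the ellipsoid to $Z_k$.} Apply the first inequality of \eqref{eq:norm} at step $k$, and then \eqref{eq:BL} with $\varphi(x)=e^{-|x|}$. With \eqref{eq:cone}, this gives $r!\,Z_k\le2^n\det B_k$. The proof of Lemma~\ref{lem:cert} shows that $\det B\le c[n]^n$ for feasible pairs. Since $c_0[n]=F_0(c_0,B_0)=n$, we get $\det B_0\le n^n$. As $\vol(\Omega_0)=2^r$, \eqref{eq:det} yields
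\[
Z_k\le\frac{2n^n}{(n-1)!}\,e^{-g^2k/30}\vol(\Omega_0).
\]
The prefactor equals $2$ at $n=1$, and its successive ratios are $(1+1/n)^{n+1}\le4$. It is therefore at most $4^n$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:valid} and \eqref{eq:noise}, and run the main algorithm with \eqref{eq:choice}. In each of the following cases, $\vol(\Omega_k)\le(2\epsilon)^r$ after any $k\ge K$ reports, and
\[
\Pr(\theta^*\in\Omega_k\text{ for all }k)\ge1-\delta .
\]
\begin{itemize}
\item[(a)] For any $\eta<1/2$, take $g=1-2\eta$, $L=1/\delta$, and
\[
K=\frac{30}{(1-2\eta)^2}\Big(r\log\frac R\epsilon+(r+1)\log\frac4\delta\Big).
\]
\item[(b)] For $\eta\le1/16$, take $g=1/2$, $L=\delta^{-1/\alpha}$ with $\alpha=8\log(1/\eta)$, and
\[
K=120\Big(r\log\frac R\epsilon+(r+1)\log4\Big)+\frac{15(r+1)\log(1/\delta)}{\log(1/\eta)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:cover} and~\ref{lem:contract} give
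\[
\vol(\Omega_k)\le(4L)^ne^{-g^2k/30}(2R)^r,
\]
which proves both volume claims. The probability claim in (a) is Lemma~\ref{lem:cover}.

For (b), \eqref{eq:step} provides an $\mathcal F_k$-measurable $t\in[0,1]$ such that $V_k(\theta^*)/V_{k-1}(\theta^*)$ equals $1+3t/32$ after a reversal and $1-t/32$ otherwise. The conditional mean of the $\alpha$th power of this ratio is at most
\[
(1-\eta)(1-t/32)^\alpha+\eta(1+3t/32)^\alpha .
\]
This expression is convex in $t$ and equals $1$ at $t=0$. At $t=1$ it is at most $e^{-\alpha/32}+\eta e^{3\alpha/32}=2\eta^{1/4}\le1$. Hence $V_k(\theta^*)^\alpha$ is a supermartingale, and Ville's inequality applies at the level $L^\alpha=1/\delta$.
\end{proof}

\begin{remark}
The guesses do not depend on $\epsilon$ or $\delta$, so one run serves every accuracy and confidence level. If no report is reversed, then $V_k(\theta^*)\le1$ for all $k$. Taking $L=1$ and $g=1/2$ then gives the conclusion of \cite[Theorem 1]{jin} with certainty after $O(r\log(4R/\epsilon))$ corrections.
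\end{remark}

A small volume does not force a small distance. For example, if all normals $h_k$ are parallel, only one linear function of $\theta^*$ can be learned. An angle condition gives a distance guarantee, and the robot need not know the angle.

\begin{corollary}
Let $\Delta\ge\epsilon$ be the diameter of $\Omega_0$. Suppose that, for some $\mu\in(0,1]$, the intended corrections satisfy $s_k^\circ(\theta^*)\le-\mu\|h_k\|\,\|\theta_k-\theta^*\|$. Let $\tau$ be the number of reports received before a guess first lies within distance $\epsilon$ of $\theta^*$. With $g=1-2\eta$,
\[
\E\tau\le\frac{30}{(1-2\eta)^2}\Big(r\log\frac{\Delta}{\mu\epsilon}+(r+1)\log4\Big).
\]
\end{corollary}

\begin{proof}
Let $S=\theta^*+(\mu\epsilon/\Delta)(\Omega_0-\theta^*)\subseteq\Omega_0$, and let $M_k$ be the average of $V_k$ over $S$. For $k\le\tau$ we have $s_k^\circ\le0$ on $S$. By \eqref{eq:drift}, $M_{k\wedge\tau}$ is a positive supermartingale, so $\E\log M_{k\wedge\tau}\le0$. Jensen's inequality gives $\vol(S)M_k^{-n}\le Z_k$. With \eqref{eq:mass}, this yields
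\[
\frac{g^2}{30}(k\wedge\tau)\le r\log\frac\Delta{\mu\epsilon}+n\log4+n\log M_{k\wedge\tau}.
\]
Take expectations and let $k\to\infty$.
\end{proof}

\subsection{Implementation of the Main Algorithm}

At iteration $k$, the robot solves \eqref{eq:program} for $(c_{k-1},B_{k-1})$, executes the plan for the guess \eqref{eq:choice}, and stores the vector $\gamma_kv_k$. These vectors describe $V_k$ and $\Omega_k$. For $\sigma>0$,
\[
H(m,\sigma)=\min_{s\ge\sigma}\tfrac12\big(m^2/s+s\big).
\]
Thus \eqref{eq:program} is a log-determinant maximization with $O(r^2+k)$ variables and $O(r+k)$ second-order cone constraints. As in \cite{jin}, we count corrections and take the convex programs to be solved exactly.

\section{Lower Bounds}\label{sec:lower}

Consider the one-step robot $x_1=u_0\in\R^r$ with cost $J(u,\theta)=\ip{\theta}{u}+\frac12\|u\|^2$, and let $\Omega_0=[-R,R]^r$. Here $u^k=-\theta_k$, and \eqref{eq:valid} becomes $\ip{a_k^\circ}{\theta^*-\theta_k}<0$.

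\begin{theorem}\label{thm:lower}
Suppose a possibly randomized algorithm for this robot uses at most $K$ reports and returns a measurable set $\Omega$ with $\vol(\Omega)\le(2\epsilon)^r$. Suppose $\Pr(\theta^*\in\Omega)\ge1-\delta$ for every $\theta^*\in\Omega_0$ and every human satisfying \eqref{eq:valid} and \eqref{eq:noise}. Then
\begin{equation}\label{eq:lb1}
K\ge\frac{(1-\delta)\,r\log(R/\epsilon)-\log2}{C(\eta)} .
\end{equation}
If $\epsilon\le R/(5r)$, then also
\begin{equation}\label{eq:lb2}
K\ge\frac{r\log(1/(4\delta))}{2D(\eta)} .
\end{equation}
Consequently, for $\epsilon\le R/(5r)$ and $\delta\le1/8$, the optimal worst-case number of corrections is \eqref{eq:minimax}.
\end{theorem}

\begin{proof}
In both constructions, reports are reversed independently with probability $\eta$. The line spanned by each correction is determined by the guess, and the human orients it to satisfy \eqref{eq:valid}. Given its random seed, the algorithm then has finitely many possible guesses. Hence, for almost every $\theta^*$, the orientation is almost surely well defined, and we consider only such $\theta^*$. We use the standard consequence of data processing
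\begin{equation}\label{eq:dp}
\KL(P\|Q)\ge P(A)\log\frac1{Q(A)}-\log2\qquad\text{for every event }A .
\end{equation}

\emph{Proof of \eqref{eq:lb1}.} Let $\theta^*$ be uniform on $\Omega_0$, and let the human use $\pm e_1$. Each report has entropy at most $\log2$, and has entropy $\log2-C(\eta)$ given $\theta^*$ and the past. The mutual information between $\theta^*$ and the transcript, including the seed, is therefore at most $KC(\eta)$. The event $\{\theta^*\in\Omega\}$ has probability at least $1-\delta$ under their joint law, and at most $(\epsilon/R)^r$ under the product of their marginals. Now apply \eqref{eq:dp}.

\emph{Proof of \eqref{eq:lb2}.} For $i=1,\dots,r$, let $Q_i=Re_i+[-4\epsilon,0]^r\subset\Omega_0$. We assign a \emph{default correction} to each guess.
\begin{itemize}
\item If the guess has a positive coordinate, its \emph{type} is the first such index $i$, and the default is $e_i$. This is valid for every $\theta^*\in Q_j$ with $j\ne i$, because $\theta^*[i]\le0$.
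\item Otherwise, the default is $-(1,\dots,1)$. This is valid on every $Q_j$, where the coordinates sum to at least $R-4r\epsilon>0$.
\end{itemize}
Let $P_\theta$ be the law of the transcript when $\theta^*=\theta$ and the human intends the default or its negative, whichever is valid. Let $P$ be the auxiliary law in which the default is always intended.

Under $P$, some type $i$ occurs at most $K/r$ times in expectation. For $\theta\in Q_i$, the conditional laws of a report under $P$ and $P_\theta$ can differ only at guesses of type $i$, and their divergence there is at most $D(\eta)$. By the chain rule,
\[
\KL(P\|P_\theta)\le KD(\eta)/r .
\]
Since $\vol(\Omega)\le\frac12\vol(Q_i)$, Fubini's theorem gives a set of $\theta\in Q_i$ of positive measure with $P(\theta\notin\Omega)\ge1/2$. On the other hand, $P_\theta(\theta\notin\Omega)\le\delta$. Now \eqref{eq:dp} gives \eqref{eq:lb2}.

\emph{Proof of \eqref{eq:minimax}.} In the stated range, the right sides of \eqref{eq:lb1} and \eqref{eq:lb2} are at least $0.4\,r\log(R/\epsilon)/C(\eta)$ and $r\log(1/\delta)/(6D(\eta))$. For the upper bound, note that $(r+1)\log4\le2r\log(R/\epsilon)$. If $\eta\ge1/16$, use Theorem~\ref{thm:main}(a) with $C(\eta)\le(1-2\eta)^2$ and $D(\eta)\le4(1-2\eta)^2$. If $\eta<1/16$, use Theorem~\ref{thm:main}(b) with $C(\eta)\le1$ and $D(\eta)\le\log(1/\eta)$.
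\end{proof}

\section{Conclusion}

Directional corrections localize an objective function at the error-free order $r\log(R/\epsilon)$ even when a constant fraction of them is reversed at random. Formula \eqref{eq:minimax} gives the exact order of the cost of noise and confidence. The method needs a known bound on the reversal probability, and the model does not cover wrong reports in arbitrary new directions. The optimal leading constant remains open; Appendix~\ref{app:gravity} locates it within a factor $e$.

\appendices

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

\emph{Existence.} The constraints for $e_n+e_i$ and $e_n-e_i$, with the triangle inequality, give $|c[i]|\le c[n]$ and $\|Be_i\|\le c[n]$ for all $i\le n$. By Hadamard's inequality, $\det B\le c[n]^n$. Also,
\[
F_k(c,B)\ge N_k(c)\ge c[n]\min_{\Omega_0}V_k .
\]
The superlevel sets of the objective are therefore compact, and a solution exists. Scaling it by $t>0$ changes the objective by $n\log t-(t-1)F_k(c_k,B_k)$. Optimality at $t=1$ gives $F_k(c_k,B_k)=n$.

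\emph{Optimality conditions.} Work in the coordinates of step $k$, and write $\ell(c)$ for the linear function that was $c[n]$. Let $j$ range over both the reports and the facets of $\Gamma$, with normals $v_j$.
\begin{itemize}
\item For a report, let $t_j$ be the maximizer in \eqref{eq:huber} at $(\ip{v_j}{c_k},\|v_j\|)$, and put $\kappa_j=\gamma_jg(1-t_j^2)/2$.
\item For a facet, put $t_j=1$, and let $\kappa_j\ge0$ be its Lagrange multiplier. Multipliers exist because the program is convex and strictly feasible.
\end{itemize}
If $\kappa_j>0$, then $\ip{v_j}{c_k}=t_j\|v_j\|$. For a report this holds because $|t_j|<1$, and for a facet it is complementary slackness.

For $\sigma>0$, the function $H$ is differentiable with gradient $(t,(1-t^2)/2)$, where $t$ is the maximizer. Stationarity in $B$ and in $c$ gives
\begin{equation}\label{eq:kkt}
\sum_j\kappa_j\frac{v_jv_j^{\mathsf T}}{\|v_j\|}=I,\qquad
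\ell(\cdot)+\sum_{\text{reports}}\gamma_j(1+gt_j)\ip{v_j}{\cdot}-\sum_{\text{facets}}\kappa_j\ip{v_j}{\cdot}=0 .
\end{equation}
For the indices with $\kappa_j>0$, set $\omega_j=v_j/\|v_j\|$ and $w_j=\kappa_j\|v_j\|$. This proves \eqref{eq:john}.

\emph{The lower bound.} Fix a feasible $(c,B)$, and write $m_j=\ip{v_j}{c}$ and $\sigma_j=\|Bv_j\|$. Put $y_j=0$ when $\kappa_j=0$, and define
\[
A_j=y_jm_j+\big(1-t_jy_j-\tfrac14y_j^2\big)\sigma_j .
\]
For a report, let $d=y_j(1-t_j^2)/2$. Then $|d|\le1-|t_j|$, so $t_j+d$ is admissible in \eqref{eq:huber}. Hence
\[
H(m_j,\sigma_j)\ge t_jm_j+\frac{1-t_j^2}2\sigma_j+d(m_j-t_j\sigma_j)-\frac{d^2}2\sigma_j
\ge t_jm_j+\frac{1-t_j^2}{2}A_j .
\]
For a facet, feasibility gives $\sigma_j\le m_j$, so
\[
0\ge(1-y_j)(\sigma_j-m_j)-\tfrac14y_j^2\sigma_j=-m_j+A_j .
\]
Insert the report inequalities into $F_k$, and add the facet inequalities multiplied by $\kappa_j$. The linear terms cancel by \eqref{eq:kkt}, leaving $F_k(c,B)\ge\sum_j\kappa_jA_j$. This is \eqref{eq:cert}.\hfill$\square$

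\section{Another Choice of the Guess: a Weighted Center of Gravity}\label{app:gravity}

Replacing the convex program by integration improves the constant. We use two facts from \cite{lv}. Marginals of log-concave densities are log-concave. A real random variable with a log-concave density lies on each side of its mean with probability at least $1/e$, which is Gr\"unbaum's inequality. Put
\[
p=1-\eta,\quad q=\eta,\quad g=p-q,\quad
\zeta=\frac{\sqrt p-\sqrt q}{\sqrt{pq}\,(\sqrt p+\sqrt q)},\quad
\rho=1-\frac{(\sqrt p-\sqrt q)^2}{e}.
\]

\begin{lemma}\label{lem:grunbaum}
Let $Y$ have a log-concave density and mean zero, and let $\gamma=\zeta/(e\,\E|Y|)$. Then $\E\, e^{-\gamma(Y+g|Y|)}\le\rho$.
\end{lemma}

\begin{proof}
We first recall a standard comparison. Let $f$ be a log-concave density on $[0,\infty)$, and let $f_0$ be the exponential density with the same mean. Then $\int\varphi f\le\int\varphi f_0$ for every nonnegative convex $\varphi$. Indeed, $\{f>f_0\}$ is an interval, with endpoints $x_1<x_2$ unless $f=f_0$ almost everywhere. It is bounded, since otherwise $\int(x-x_1)(f-f_0)>0$. Subtracting from $\varphi$ its chord through $x_1$ and $x_2$ leaves $\int\varphi\,(f-f_0)$ unchanged and makes the integrand nonpositive.

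Let $\pi_\pm=\Pr(\pm Y>0)\ge1/e$. Given $\pm Y>0$, the variable $|Y|$ is log-concave with mean $\E|Y|/(2\pi_\pm)$. On these two events, $Y+g|Y|$ equals $2p|Y|$ and $-2q|Y|$, respectively. The definition of $\zeta$ gives
\[
\frac1{1+\zeta p}=\sqrt q\,(\sqrt p+\sqrt q),\qquad
\frac1{1-\zeta q}=\sqrt p\,(\sqrt p+\sqrt q),
\]
so in particular $\zeta q<1$. The comparison yields
\[
\E\, e^{-\gamma(Y+g|Y|)}\le\frac{\pi_+}{1+\zeta p/(e\pi_+)}+\frac{\pi_-}{1-\zeta q/(e\pi_-)} .
\]
One minus the right side equals
\[
\frac1e\Big[\frac{\zeta p}{1+\zeta p/(e\pi_+)}-\frac{\zeta q}{1-\zeta q/(e\pi_-)}\Big]
\ge\frac1e\Big[2-\frac1{1+\zeta p}-\frac1{1-\zeta q}\Big]
=\frac{(\sqrt p-\sqrt q)^2}{e}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:gravity}
Run the main algorithm with $g=1-2\eta$, $L=1/\delta$, and
\[
\theta_k=\frac{\int_{\Omega_0}\theta\,V_{k-1}^{-n-1}}{\int_{\Omega_0}V_{k-1}^{-n-1}},\qquad
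\gamma_k=\frac{\zeta Z_{k-1}}{e\,n\int_{\Omega_0}|s_k|\,V_{k-1}^{-n-1}} .
\]
Then the conclusions of Theorem~\ref{thm:main} hold with
\[
K=\frac{r\log(R/\epsilon)+(r+1)\log(1/\delta)}{-\log\rho}
\le\frac{e}{C(\eta)}\Big(r\log\frac R\epsilon+(r+1)\log\frac1\delta\Big).
\]
\end{theorem}

\begin{proof}
Suppose $V_{k-1}>0$, and draw $z$ from the log-concave density proportional to $e^{-N_{k-1}}$ on $\Gamma$. Integration along rays shows that $\E z$ is a multiple of $(\theta_k,1)$. It also shows that $\gamma_k=\zeta/(e\,\E|Y|)$ for $Y=\ip{v_k}{z}$. By Lemma~\ref{lem:plane}, $\E Y=0$, so Lemma~\ref{lem:grunbaum} gives
\[
\int_\Gamma e^{-N_k}\le\rho\int_\Gamma e^{-N_{k-1}}<\infty .
\]
If $V_k(\theta)\le0$ for some $\theta\in\Omega_0$, subadditivity would give $N_k(z+t(\theta,1))\le N_k(z)$ for all $z\in\Gamma$ and $t\ge0$. The integral would then diverge. Hence $V_k>0$, and \eqref{eq:cone} gives $Z_k\le\rho^k\vol(\Omega_0)$ by induction. Lemma~\ref{lem:cover} now proves both conclusions.

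Finally, $\binom{2j}{j}\ge4^j/(2j)$ implies
\[
C(\eta)=\sum_{j\ge1}\frac{g^{2j}}{2j(2j-1)}
\le\sum_{j\ge1}\binom{2j}{j}\frac{g^{2j}}{4^j(2j-1)}
=1-\sqrt{1-g^2}=e(1-\rho)\le-e\log\rho.\qedhere
\]
\end{proof}

As $\epsilon\to0$, this bound is within a factor $e/(1-\delta)+o(1)$ of \eqref{eq:lb1}. As $\eta\to0$, the factor $\rho$ tends to Gr\"unbaum's constant $1-1/e$.

\end{document}
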